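# Quadratic dependence on the perturbation in bandit optimization for approximately linear functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bandit optimization with $\epsilon$-approximately linear losses, an adversary fixes linear losses in advance and perturbs each one by at most $\epsilon$ after seeing the action. In the worst case this costs about $\sqrt d\,\epsilon$ per round, even if regret is measured on the linear parts alone. We show that the cost becomes quadratic in $\epsilon$ when an arbitrary sequence of linear parts is translated by a single random vector of size $\rho$, known to the adversary but not to the player. On the Euclidean ball, the minimax regret on the linear parts is $\sqrt{dT}+T\min\{\sqrt d\,\epsilon,\,d\epsilon^2/\rho\}$ up to a logarithmic factor. On an arbitrary compact action set we obtain $\widetilde O(\sqrt T)+O(\epsilon^2T)$, and the exponent of $\epsilon$ is optimal for every set with at least two points.

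## 1 Introduction

A player and an adversary interact for $T$ rounds over a compact set $\mathcal K\subset\mathbb R^d$. In round $t$ the player picks $y_t\in\mathcal K$ and sees only the number
$$f_t(y_t)=\theta_t^\top y_t+\sigma_t(y_t),\qquad |\sigma_t|\le\epsilon .$$
In the model of Cheng, Hatano and Takimoto [6], the vectors $\theta_t$ are fixed before play, whereas the perturbation may react to the action. We distinguish the regret and the *linear regret*:
$$\mathrm{Reg}=\sum_{t=1}^Tf_t(y_t)-\inf_{u\in\mathcal K}\sum_{t=1}^Tf_t(u),\qquad \mathrm{Lin}=\max_{u\in\mathcal K}\sum_{t=1}^T\theta_t^\top(y_t-u).$$
They satisfy
$$\mathrm{Reg}\le 2\epsilon T+\mathrm{Lin}.\tag{1}$$

Cheng et al. show that $\mathrm{Reg}\ge2\epsilon T$ is unavoidable. Their instance has $\theta_t=0$, so it does not show that the perturbation misleads the player about the linear parts. It can do so: the worst-case perturbation term is $\sqrt d\,\epsilon T$ up to logarithms [11, 14]. However, these lower bounds too place the linear part very close to a tie between actions.

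We ask whether a first-order cost is typical. *If the oblivious sequence is translated by one small random vector, while the perturbation keeps all its power, how large is the linear regret?* We answer as follows.

1. On the ball, we give an algorithm with expected linear regret
$$O\big(\sqrt{dT}\ln T+T\min\{\sqrt d\,\epsilon,\ d\epsilon^2/\rho\}\big),$$
where $\rho$ is the size of the translation. It knows neither $\epsilon$ nor $\rho$ and takes $O(d)$ time per round. The bound follows from one that holds for each individual sequence.
2. Curvature is not needed. On any compact set, one linear optimization per round gives $O(\sqrt{d\Lambda T}\ln T+\Lambda\epsilon^2T)$, where $\Lambda$ is a normalized squared Gaussian width divided by $\rho$.
3. The first bound is optimal within $O(\ln T)$, simultaneously in $d,T,\epsilon$ and $\rho$. In the second, the coefficient $\Lambda$ of $\epsilon^2T$ is optimal on the cube up to an absolute constant, and no nontrivial action set admits $o(\epsilon^2)T$.

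## 2 Related Work

Without perturbations, Bubeck et al. [5] obtain regret $O(\sqrt{dT\ln T})$ on the ball; see [10] for a lower bound. Lattimore et al. [11] establish the $\sqrt d$ amplification of misspecification in stochastic linear bandits. Liu et al. [14] prove $\widetilde O(d\sqrt T+\sqrt d\,\epsilon T)$ for adversarial sequences, and van Erven et al. [20] prove $\widetilde O(d\sqrt T+d\epsilon T)$ in polynomial time. Di and Gu [7] settle the version with a total perturbation budget. All of these perturbation terms are of first order.

Smaller terms are known for a fixed parameter, if the minimal gap exceeds roughly $\sqrt d\,\epsilon$ [21] or if the perturbation vanishes at the optimum [13, 14]. Neither condition is assumed here. For a single decision, it is well known that estimation error has a higher-order effect when near-ties are rare [3], and that random objectives make near-ties rare [4]. Curvature gives fast rates in online learning with unperturbed full information [9]. We know of no earlier second-order bound on the perturbation term for adversarial sequences. It does not follow from the single-decision argument, as an example in Section 4.2 shows.

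Our algorithm combines existing components. The potential and exploration scheme on the ball are adapted from [5], and Gaussian smoothing of the leader is analyzed in [1]. Increasing learning rates are known to create negative regret terms [12]. The closest mechanism is that of Mayo [15], who contracts the accumulated estimate to earn a negative term proportional to the comparator's gap, and spends it on estimation noise. We use such a term to remove the first-order effect of a bias.

### 2.1 Comparison to Cheng et al. [6]

1. **Intermediate settings.** They point to the gap between their upper bound $\widetilde O(d\sqrt T+\sqrt\epsilon\,dT)$ and their lower bound $2\epsilon T$, and suggest looking for easier settings between the adversarial and stochastic ones. In ours, their constant $2$ is attained as $\epsilon\to0$. On the ball we also determine the next term, up to a logarithm, for horizons up to exponential in $d$.
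2. **Weights.** They remove the increasing learning rates of [12] and weight all rounds equally. We give round $t$ a weight proportional to $t$, and our proof depends on this.

## 3 Preliminaries

### 3.1 Notation

Throughout, $\|\cdot\|$ is the Euclidean norm, $Z\sim N(0,I_d)$, and $C$ denotes absolute constants that may change between lines. We assume that $\mathcal K$ spans $\mathbb R^d$ and put
$$\|v\|_{\mathcal K}=\max_{y\in\mathcal K}|v^\top y|,\qquad w=(\mathbb E\|Z\|_{\mathcal K}^2)^{1/2},$$
$$h(v)=\max_{y\in\mathcal K}(-v^\top y),\qquad \Delta(v,x)=v^\top x+h(v).$$
Thus $\Delta(v,x)$ is the suboptimality of $x$ under the loss vector $v$. Every $y\in\mathcal K$ has $\|y\|\le w$. For a differentiable convex $\Phi$, let
$$D_\Phi(v',v)=\Phi(v')-\Phi(v)-\nabla\Phi(v)^\top(v'-v),\qquad P_\Phi(v)=\Phi(v)-\nabla\Phi(v)^\top v.$$

We fix a distribution $\pi$ on $\mathcal K$ such that $\Sigma=\mathbb E_\pi[yy^\top]\succeq\lambda I$ with $\lambda>0$, and $y^\top\Sigma^{-1}y\le d$ on the support of $\pi$. The Kiefer–Wolfowitz theorem provides such a distribution with finite support. On the unit ball we use the uniform distribution on the sphere, so $\lambda=1/d$ and $w=\sqrt d$. We write
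$$\beta=\epsilon/\sqrt\lambda .$$

### 3.2 Problem Setting

Let $\epsilon\le1$ and $\|\theta_t\|_{\mathcal K}\le1$. The vectors $\theta_t$ do not depend on the player's randomness. The measurable function $\sigma_t:\mathcal K\to[-\epsilon,\epsilon]$ may depend on the entire sequence and on everything that happened before round $t$. Since it is an arbitrary function of the action, this includes perturbations chosen after $y_t$ is seen.

**Definition 1.** Let $0\le\rho\le1/16$ and $s=\rho/w$. A *$\rho$-smoothed adversary* first chooses $\theta^0_1,\dots,\theta^0_T$, possibly at random, with $\|\theta^0_t\|_{\mathcal K}\le3/4$. A vector $\xi$ is then drawn independently from $N(0,s^2I)$ conditioned on $\|\xi\|_{\mathcal K}\le4\rho$, and
$$\theta_t=\theta_t^0+\xi\quad\text{for all }t .$$
The perturbations may depend on $\xi$. The player is told neither $\xi$ nor the $\theta^0_t$.

The conditioning only keeps the losses bounded. By Markov's inequality, every $F\ge0$ satisfies
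$$\mathbb EF(\xi)\le\tfrac{16}{15}\,\mathbb EF(sZ).\tag{2}$$

Fresh noise in each round would not help. On $[-1,1]$, the adversary could set all $\theta_t^0$ equal to the same random $\pm\epsilon$ and cancel it in the feedback, which forces $\mathbb E\,\mathrm{Lin}\ge\epsilon T$.

## 4 Main Results

We describe the algorithm, state its two guarantees, and then explain the role of the weights.

> **Algorithm 1: Weighted leader with exploration**
>
> **Require:** $\pi$, parameters $\tau,\kappa\ge0$, and a rule for $p_t\in(0,1]$.
>
> Set $\hat v_1=0$. For $t=1,\dots,T$:
>
> 1. With probability $p_t$, play $y_t\sim\pi$, then draw a uniform sign $\varsigma_t$ and set $g_t=p_t^{-1}\big(f_t(y_t)+\kappa\varsigma_t\big)\Sigma^{-1}y_t$.
> 2. Otherwise draw $Z_t\sim N(0,I)$, play a minimizer of $(\hat v_t+\tau Z_t)^\top y$ over $\mathcal K$, and set $g_t=0$.
> 3. Update $\hat v_{t+1}=\hat v_t+\frac2{t+1}(g_t-\hat v_t)$.

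### 4.1 Weighted leader with exploration

For $t\ge2$, the state and the quantity it estimates are
$$\hat v_t=\sum_{j<t}\frac{2j}{t(t-1)}\,g_j,\qquad v_t=\sum_{j<t}\frac{2j}{t(t-1)}\,\theta_j .$$

**Theorem 1.** *Let $\mathcal K$ be the unit ball and $4\le d\le T$. Run Algorithm 1 with*
$$\tau=0,\qquad \kappa=\frac8{\sqrt d},\qquad p_t=\max\Big\{\mu,\frac{\mu}{\mu+\|\hat v_t\|}\Big\},\qquad \mu=\sqrt{d/T}.$$
*For every fixed sequence $\theta_1,\dots,\theta_T$ and all perturbations,*
$$\mathbb E\,\mathrm{Lin}\le C\sqrt{dT}\ln T+C\sum_{t=2}^T\min\Big\{\sqrt d\,\epsilon,\ \frac{d\epsilon^2}{\|v_t\|}\Big\}.$$
*Consequently, against every $\rho$-smoothed adversary,*
$$\mathbb E\,\mathrm{Lin}\le C\sqrt{dT}\ln T+CT\min\{\sqrt d\,\epsilon,\ d\epsilon^2/\rho\}.$$

A fraction with zero denominator is read as $+\infty$.

**Theorem 2.** *Let $\mathcal K$ be any compact spanning set, $\rho>0$ and $\Lambda=w^2/(\lambda\rho)$. For an integer $2\le n\le T$, run Algorithm 1 with*
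$$\tau=\sqrt{d/(\lambda n)},\qquad\kappa=0,\qquad p_t=\min\{1,n/(t+1)\}.$$
*Against every $\rho$-smoothed adversary,*
$$\mathbb E\,\mathrm{Lin}\le C\Big(n\ln T+\frac{d\Lambda T}{n}+\Lambda\epsilon^2T\Big).$$
*The choice $n=\min\{T,\lceil\sqrt{d\Lambda T}\rceil\}$ gives $\mathbb E\,\mathrm{Lin}\le C(\sqrt{d\Lambda T}\ln T+\Lambda\epsilon^2T)$.*

Neither tuning uses $\epsilon$. By (1), the same bounds hold for $\mathbb E\,\mathrm{Reg}-2\epsilon T$.

### 4.2 Analysis

Smoothing alone is not enough. Take $\mathcal K=[-1,1]$, with $\theta_t^0=1/2$ for $t\le T/3$ and $\theta^0_t=-1/2$ afterwards. Let $\sigma_t(y)=\epsilon y$ and $|\xi|,\epsilon\le1/20$. Consider a player who sees each $f_t$ in full and follows the unweighted leader. It plays $-1$ until a time $t_1\in[T/2,T]$ at which $\sum_{t\le t_1}(\theta_t+\epsilon)=O(1)$, and then switches to the best action $+1$. Its linear regret is
$$-2\sum_{t\le t_1}\theta_t\ge\epsilon T-O(1)$$
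for every such $\xi$. The bias delays the switch, and the delay has a first-order cost.

With increasing weights, the bias $b_t$ of the estimator enters the regret only through
$$(x_t-u)^\top\big(\tfrac12\hat v_t-b_t\big)\le\tfrac12\Delta(\hat v_t-2b_t,\,x_t),$$
where $x_t$ is a smoothed leader for $\hat v_t$ and $u$ is the comparator. The summand $\frac12\hat v_t$ is absent under equal weights. The right side is the cost of making one decision with a slightly wrong loss vector, which is of second order away from ties.

It remains to show that $\hat v_t$ is rarely near a tie, although the adversary influences it. On the ball the only tie is the origin. The signs $\varsigma_t$ make the estimation noise nearly isotropic, and such noise does not drive $\hat v_t$ towards the origin, however much of it accumulates. On a general set we bound all terms by one quantity evaluated at $v_t$, which the perturbations cannot move.

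## 5 Proof

We state four lemmas, whose proofs are in the appendix, and then prove the theorems.

### 5.1 Gaussian smoothing

Let $h_r(v)=\mathbb Eh(v+rZ)$ and $\omega(v,r)=h_r(v)-h(v)$. As a function of $r$, $\omega(v,r)$ is convex, even and zero at $0$. It is therefore nonnegative and nondecreasing on $[0,\infty)$.

**Lemma 1.** *For $\rho>0$, every fixed $v$ and every $r\ge0$, we have $\mathbb E\,\omega(v+\xi,r)\le\lambda\Lambda r^2$.*

The next lemma holds for all displacements, so they may be chosen adversarially.

**Lemma 2.** *Let $v,z,\delta\in\mathbb R^d$.*

*(a) If $x^*$ minimizes $v^\top y$ over $\mathcal K$, then $\Delta(v+z,x^*)\le2\,\omega(v,\frac32\|z\|)$.*

*(b) If $\Phi=h_\tau$ with $\tau>0$, and $\|z\|+\|\delta\|+\tau\le r$, then*
$$P_\Phi(v+z)\le2\,\omega(v,4r),\qquad D_\Phi(v+z+\delta,\,v+z)\le\min\{4,\|\delta\|^2/\tau^2\}\,\omega(v,4r).$$

### 5.2 Useful lemmas

The following is a quantitative form of the trace condition for transience of martingales (cf. [16]).

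**Lemma 3.** *Let $R>0$, and let $(M_j)$ be a martingale in $\mathbb R^d$ with deterministic $M_0$. Suppose each increment has norm at most $R/15$ and a conditional covariance $V$ with $\operatorname{tr}V\ge\frac72\|V\|_{\rm op}$. Then*
$$\mathbb E(\|M_j\|^2+R^2)^{-1/2}\le(\|M_0\|^2+R^2)^{-1/2}.$$

From now on we condition on $\theta_1,\dots,\theta_T$, except where we average over $\xi$ explicitly. Let $u$ minimize $\sum_t\theta_t^\top u$ over $\mathcal K$. Write $\mathbb E_t$ for expectation given the past and the function $\sigma_t$. Then
$$\mathbb E_tg_t=\theta_t+b_t,\qquad b_t=\Sigma^{-1}\mathbb E_\pi[\sigma_t(y)y].$$
For a unit vector $e$, Cauchy–Schwarz gives $|e^\top b_t|\le\epsilon\sqrt{e^\top\Sigma^{-1}e}$, so $\|b_t\|\le\beta$. Hence, for $t\ge2$,
$$\hat v_t=v_t+\bar b_t+\zeta_t,\qquad\|\bar b_t\|\le\beta,\qquad \zeta_t=\sum_{j<t}\frac{2j}{t(t-1)}(g_j-\mathbb E_jg_j).\tag{3}$$
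Each weight in this sum is at most $2/t$.

**Lemma 4.** *Let $\Phi$ be convex and differentiable, $x_t=-\nabla\Phi(\hat v_t)$ and $1\le n\le T$. Then*
$$\mathbb E\sum_{t=n}^T\theta_t^\top(x_t-u)\le\frac n2\,\mathbb E\big[\Phi(\hat v_n)+u^\top\hat v_n\big]+\frac{T+1}2\,\mathbb E(h-\Phi)(\hat v_{T+1})+\frac12\sum_{t=n}^T\mathbb E\,\Gamma_t,$$
*where*
$$\Gamma_t=\underbrace{P_\Phi(\hat v_t)}_{\text{penalty}}+\underbrace{(t+1)D_\Phi(\hat v_{t+1},\hat v_t)}_{\text{stability}}+\underbrace{\Delta(\hat v_t-2b_t,x_t)}_{\text{error}}.$$

### 5.3 Proof of Theorem 1

Here $\beta=\sqrt d\,\epsilon$ and $h(v)=\|v\|$. If $\beta>1$, both claims follow from $\mathrm{Lin}\le2T$, so assume $\beta\le1$. Apply Lemma 4 with $n=1$ and
$$\Phi(v)=\|v\|-\mu\ln(1+\|v\|/\mu).$$
With $N_t=\mu+\|\hat v_t\|$ we have $x_t=-\hat v_t/N_t$. Also $\|\mathbb E_ty_t-x_t\|=p_t-\mu/N_t\le\mu$, so replacing $y_t$ by $x_t$ costs at most $\mu T$.

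**Moments.** Let $y$ be uniform on the sphere and $e$ a unit vector. Since $\mathbb E(e^\top y)^4\le3/d^2$, the Minkowski and Cauchy–Schwarz inequalities give
$$d^2\,\mathbb E[f_t(y)^2(e^\top y)^2]\le(\sqrt3+\beta)^2\le8.$$
The independent sign adds exactly $64I/p_t$ to the covariance of $g_t$. Therefore
$$\frac{64}{p_t}I\preceq\operatorname{Cov}_t(g_t)\preceq\mathbb E_t[g_tg_t^\top]\preceq\frac{72}{p_t}I .\tag{4}$$
As $g_t$ vanishes outside an event of probability $p_t$, we get $\mathbb E_t\|g_t\|\le\sqrt{72d}$, and so $\mathbb E\|\hat v_t\|\le9\sqrt d$. Since $|f_t|\le2$ and $\kappa\le4$, we also have $\|g_t\|\le6d/\mu$.

**Boundary and penalty terms.** The first boundary term is zero. By Jensen's inequality the second is at most $\frac{T+1}2\mu\ln(1+9\sqrt T)$. Convexity gives $P_\Phi\le\Phi(0)=0$.

**Stability term.** The function $\Phi$ is concave as a function of $\|v\|^2$, with derivative $1/(2(\mu+\|v\|))$. Hence $D_\Phi(\hat v_t+\delta,\hat v_t)\le\|\delta\|^2/(2N_t)$ for all $\delta$. Using (4) and $p_tN_t\ge\mu$,
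$$(t+1)\,\mathbb E_tD_\Phi(\hat v_{t+1},\hat v_t)\le\frac{2\,\mathbb E_t\|g_t-\hat v_t\|^2}{(t+1)N_t}\le\frac4{t+1}\Big(\frac{72d}\mu+\|\hat v_t\|\Big).$$
The expectations sum to at most $C(d/\mu)\ln T$.

**Error term.** From $\|z\|\le N_t/2+\|z\|^2/(2N_t)$ with $z=\hat v_t-2b_t$,
$$\Delta(\hat v_t-2b_t,x_t)=\|z\|-\frac{\hat v_t^\top z}{N_t}\le\frac{N_t^2-\|\hat v_t\|^2+4\|b_t\|^2}{2N_t}\le\mu+\frac{2\beta^2}{N_t}.$$
The same quantity is at most $\Delta(\hat v_t,x_t)+4\beta\le\mu+4\beta$, which also handles $t=1$.

For $t\ge2$ put $q=\|v_t+\zeta_t\|$. If $q\ge2\beta$, then $N_t\ge q/2$ by (3). Combining the two bounds, for every $R>\beta$,
$$\Delta(\hat v_t-2b_t,x_t)\le\mu+8\beta\min\{1,\beta/q\}\le\mu+\frac{12\beta R}{\sqrt{q^2+R^2}}.$$

Now add the summands of $\zeta_t$ to $v_t$ one at a time. This is a martingale whose increments have norm at most $24d/(\mu t)$. It satisfies the trace condition by (4), because $64d\ge256>\frac72\cdot72$. Lemma 3 with $R=\beta+360d/(\mu t)$ gives
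$$\mathbb E\,\Delta(\hat v_t-2b_t,x_t)\le\mu+12\beta\min\Big\{1,\frac R{\|v_t\|}\Big\}\le\mu+12\min\Big\{\beta,\frac{\beta^2}{\|v_t\|}\Big\}+\frac{Cd}{\mu t}.$$
For the last step, consider $\|v_t\|\le\beta$ and $\|v_t\|>\beta$ separately.

Summing all terms and using $\mu T=d/\mu=\sqrt{dT}$ proves the first claim.

For the second claim, $v_t=v_t^0+\xi$ with $v^0_t$ independent of $\xi$. Among balls of a given radius, the centered one has the largest Gaussian measure. Thus (2) gives
$$\mathbb E\frac1{\|v_t\|}\le\frac{16}{15}\,\mathbb E\frac1{\|sZ\|}\le\frac{16}{15\,s\sqrt{d-2}}\le\frac2\rho.\qquad\square$$

### 5.4 Proof of Theorem 2

Apply Lemma 4 with the given $n$ and $\Phi=h_\tau\ge h$. Then $x_t$ is the mean of the action in step 2 of the algorithm. The rounds before $n$ and the exploration cost at most $2n+2\sum_tp_t\le Cn\ln T$. Put
$$L=\sqrt{d/\lambda}=\tau\sqrt n,\qquad r=\beta+\tau,\qquad X_t=1+\|\zeta_t\|/\tau .$$

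**Moments.** Fix $t\ge n$. For $j<t$ we have $1/p_j\le t/n$, $\|g_j\|\le2L/p_j$ and $\mathbb E_j\|g_j\|^2\le4L^2/p_j$. So the summands of $\zeta_t$ have norm at most $8\tau$, and their conditional second moments sum to at most $16\tau^2$.

We use the Burkholder–Rosenthal inequality in Hilbert space [17] in the following form. If a martingale starts at zero, its increments have norm at most $B$, and their conditional second moments sum to at most $B^2$, then the fifth moment of its norm is at most $CB^5$. This gives
$$\mathbb EX_t^5\le C,\tag{5}$$
uniformly over the sequence $\theta_1,\dots,\theta_T$ and the perturbations.

Since $\lambda\|v_t\|^2\le\mathbb E_\pi(v_t^\top y)^2\le1$ and $\beta,\tau\le L$, equation (3) gives $\|\hat v_t\|\le2LX_t$. Hence $\delta_t=\hat v_{t+1}-\hat v_t$ satisfies
$$\|\delta_t\|\le8\tau X_t,\qquad\mathbb E_t\|\delta_t\|^2\le\frac8{(t+1)^2}\Big(\frac{4L^2(t+1)}n+4L^2X_t^2\Big)\le\frac{64\tau^2X_t^2}{t+1}.$$

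**The terms $\Gamma_t$.** Because $h\le\Phi$,
$$\Delta(\hat v_t-2b_t,x_t)\le P_\Phi(\hat v_t)+D_\Phi(\hat v_t-2b_t,\hat v_t).$$
Apply Lemma 2(b) at $v=v_t$ and $z=\bar b_t+\zeta_t$, once with $\delta=-2b_t$ and once with $\delta=\delta_t$. In both cases $\|z\|+\|\delta\|+\tau\le9rX_t$. Thus
$$\mathbb E_t\Gamma_t\le(2+64X_t^2+2+4)\,\omega(v_t,36rX_t)\le72X_t^2\,\omega(v_t,36rX_t).$$
Split according to $2^k\le X_t<2^{k+1}$ and use (5):
$$\mathbb E\,\Gamma_t\le C\sum_{k\ge0}8^{-k}\,\omega(v_t,72\cdot2^kr).$$
The right side no longer involves the perturbations or the player's randomness. By Lemma 1, its average over $\xi$ is at most $C\lambda\Lambda r^2$.

**Boundary terms.** The second is nonpositive. For the first, $\|z\|_{\mathcal K}\le w\|z\|$ together with (3) and (5) gives
$$\mathbb E[\Phi(\hat v_n)+u^\top\hat v_n]\le2\,\mathbb E\|\hat v_n\|_{\mathcal K}+\tau w\le2+Cwr\le C(1+\lambda\Lambda r^2),$$
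where we used $w^2=\rho\lambda\Lambda$.

Altogether $\mathbb E\,\mathrm{Lin}\le C(n\ln T+T\lambda\Lambda r^2)$, and $\lambda r^2\le2(\epsilon^2+d/n)$. This is the first claim. The second follows by substitution, or from $\mathrm{Lin}\le2T$ if $\sqrt{d\Lambda T}>T$. $\square$

### 5.5 Application to black-box optimization

Let $f(y)=\theta^\top y+\sigma(y)$ be a single function with $\theta=\theta^0+\xi$, and let $\pi$ have finite support. Query $f$ on that support and compute $\Sigma^{-1}\mathbb E_\pi[f(y)y]=\theta+b$, where $\|b\|\le\beta$. Output a minimizer $\hat x$ of $(\theta+b)^\top y$. If $x^*$ minimizes $\theta^\top y$, then
$$\Delta(\theta+2b,x^*)\ge(\theta+2b)^\top(x^*-\hat x)\ge\theta^\top(\hat x-x^*).$$
Lemmas 2(a) and 1 now give
$$\mathbb E\big[f(\hat x)-\inf f\big]\le2\epsilon+18\Lambda\epsilon^2 .$$
So the black-box error $2\epsilon$ of [6] is reached to first order, with a number of queries independent of $\epsilon$.

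## 6 Lower bound

In this section the player may know $\epsilon$, $\rho$ and the adversary's randomized strategy. We begin with the ball.

**Theorem 3.** *Let $\mathcal K$ be the unit ball, $4\le d\le T$, $\sqrt d\,\epsilon\le1/4$ and $0\le\rho\le1/16$. Put*
$$B=\sqrt{dT}+\frac T{\ln T}\min\{\sqrt d\,\epsilon,\ d\epsilon^2/\rho\}.$$
*Some $\rho$-smoothed adversary forces $\mathbb E\,\mathrm{Lin}\ge B/C$ on every player. If $d\ge1+4\ln(4T)$, it also forces $\mathbb E\,\mathrm{Reg}\ge2\epsilon T+B/C$.*

The proof uses the information–regret trade-off on the sphere [18], through a van Trees argument [8]. It also uses a hidden direction as in [11, 19], and the hidden point of [6].

*Proof.* We give one adversary for each term of $B$ and take the better one. In both, a vector $c$ is uniform on the sphere of some radius $r_0\in[8\rho,1/2]$. Then $\theta=c+\xi$ is rotation invariant. Write $\theta=m\vartheta$, where $\vartheta$ is a uniform unit vector independent of $m\in[r_0/2,3r_0/2]$. We condition on $m$ and on the player's internal randomness.

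Each adversary is finally modified as follows. It draws a uniform point of $\mathcal K$ within distance $\iota$ of $-\vartheta$ and resets every $\sigma_t$ to $-\epsilon$ there. Almost surely that point is never played, so the run is unchanged. The expected loss of the best fixed action is then at most $T(-m-\epsilon+\iota)$. We take $\iota$ small enough to be absorbed in $C$.

**The term $\sqrt{dT}$.** Let $r_0=1/2$, $\sigma_t\equiv\epsilon$ and $\theta^0_t=c+\eta_t$, where the $\eta_t$ are i.i.d. with density proportional to $(1-16\|\eta\|^2)_+^2$. Each one-dimensional marginal has density proportional to $(1-16z^2)_+^j$ with $j=(d+3)/2$. This density is $C^1$, and a beta integral gives its Fisher information as $16j(2j+1)/(j-1)\le64d$. Playing $y_t\ne0$ reveals $m\vartheta^\top y_t/\|y_t\|$ plus independent noise with this law.

Let $\bar y=\frac1T\sum_ty_t$ and $A=mT\,\mathbb E(1+\vartheta^\top\bar y)$. Then $\mathbb E\,\mathrm{Reg}\ge2\epsilon T+A-\iota T$.

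Let $\Pi=I-\vartheta\vartheta^\top$, and let $S$ be the spherical gradient in $\vartheta$ of the log-likelihood of the observations. For $0<\|y\|\le1$,
$$\|\Pi y\|^2\le\|\Pi y\|^2/\|y\|^2\le1-(\vartheta^\top y)^2\le2(1+\vartheta^\top y).$$
Given $\vartheta$, the score $S$ is a sum of martingale differences, one for each nonzero action. Hence
$$\mathbb E\|\Pi\bar y\|^2\le\frac{2A}{mT},\qquad\mathbb E\|S\|^2\le64d\,m^2\cdot\frac{2A}m .$$
For fixed $\bar y$, the field $\vartheta\mapsto\Pi\bar y$ has spherical divergence $-(d-1)\vartheta^\top\bar y$. Integration by parts on the sphere and Cauchy–Schwarz give
$$(d-1)\Big(1-\frac A{mT}\Big)=-\mathbb E[(\Pi\bar y)^\top S]\le16A\sqrt{d/T}.$$
So either $A\ge mT/2\ge T/8$ or $A\ge(d-1)\sqrt{T/d}/32$. In both cases $A\ge\sqrt{dT}/50$. The bound on $\mathrm{Lin}$ follows from (1).

**The perturbation term.** Assume $\epsilon>0$. Let $k=\sqrt{(d-1)/(2\ln(4T))}$. Put $\ell=k\epsilon$ if $k^2\ge2$, and $\ell=\epsilon$ otherwise. Take $r_0=\max\{8\rho,2\ell\}$ and $\theta_t^0=c$. Then $m\ge\ell$ and
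$$\frac{\ell^2}{m}\ge\frac{2\ell^2}{3r_0}\ge\frac{\min\{\sqrt d\,\epsilon,\ d\epsilon^2/\rho\}}{C\ln T}.\tag{6}$$
Using additional randomness, the adversary writes $\theta=m'a+\ell e$, where $m'=\sqrt{m^2-\ell^2}$ and $(a,e)$ is a uniformly distributed orthonormal pair.

Suppose $k^2<2$, and set $\sigma_t(y)=-\epsilon e^\top y$. The feedback is $m'a^\top y$, so the actions are independent of $e$ given $a$. The expected linear regret per round is at least $m-m'\ge\ell^2/(2m)$, and (6) applies.

Now suppose $k^2\ge2$, which is the condition $d\ge1+4\ln(4T)$. Let $y^\perp=y-(a^\top y)a$ and define
$$f^0(y)=m'a^\top y+\epsilon-\epsilon\|y^\perp\|,\qquad H=\{y\in\mathcal K:\ \ell|e^\top y|\le\epsilon\|y^\perp\|\}.$$
Set $f_t=f^0$ on $H$ and $f_t(y)=\theta^\top y+\epsilon$ elsewhere. On $H$ the perturbation lies in $[\epsilon-2\epsilon\|y^\perp\|,\epsilon]$, so it is admissible. Outside $H$ the loss is at least $\epsilon-m$, while
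$$f^0\ge\epsilon-\sqrt{m'^2+\epsilon^2}\ge\epsilon-\sqrt{m^2-\ell^2/2}\ge\epsilon-m+\frac{\ell^2}{4m}.$$

Run the player on $f^0$. Given $a$, its actions are independent of $e$, which is uniform on the unit sphere of $a^\perp$. By the spherical cap bound, each action leaves $H$ with probability at most $2\exp(-(d-1)/(2k^2))=1/(2T)$. With probability at least $1/2$ none does, and this run then coincides with the true one. Therefore
$$\mathbb E\,\mathrm{Reg}\ge2\epsilon T+\frac{\ell^2T}{8m}-\iota T .$$
Now apply (6) and (1). $\square$

Theorems 1 and 3 determine the minimax linear regret on the ball within a factor $O(\ln T)$. When $d\ge1+4\ln(4T)$, they also show that the minimax value of $\mathbb E\,\mathrm{Reg}$ is
$$2\epsilon T+\widetilde\Theta\big(\sqrt{dT}+T\min\{\sqrt d\,\epsilon,\ d\epsilon^2/\rho\}\big).$$

We turn to other action sets.

**Theorem 4.** *Let $\rho>0$ and $T\ge1$.*

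*(a) Let $\mathcal K=[-1,1]^d$, with $\pi$ uniform on the vertices, so that $\lambda=1$ and $\Lambda=\Theta(d^2/\rho)$. If $\epsilon\le1/\Lambda$, some $\rho$-smoothed adversary forces $\mathbb E\,\mathrm{Lin}\ge\Lambda\epsilon^2T/32$.*

*(b) For every $\mathcal K$ with at least two points there are $c_0,\epsilon_0>0$, depending only on $\mathcal K$ and $\rho$, such that for $\epsilon\le\epsilon_0$ some $\rho$-smoothed adversary forces $\mathbb E\,\mathrm{Lin}\ge c_0\epsilon^2T$.*

The range in (a) is exactly that in which $\Lambda\epsilon^2\le\epsilon$.

*Proof.* In both parts $\theta_t^0=0$.

(a) Here $\max\{1,\sqrt{2/\pi}\,d\}\le w\le d$ and $\Lambda=w/s$, so $\epsilon\le s$. Let $i$ be the first index with $|\xi_i|\le\epsilon$, and set $\sigma_t(y)=-\xi_iy_i$. If there is no such index, set $\sigma_t=0$ and read $\xi_i$ as $0$.

The linear regret of $y$ is at least $|\xi_i|+\xi_iy_i$. Flipping the sign of $\xi_i$ preserves the law of $\xi$, the index $i$ and the feedback. So each round costs at least $\mathbb E|\xi_i|$ in expectation.

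For the unconditioned Gaussian, $i$ exists with probability at least $\frac12\min\{1,d\epsilon/(2s)\}\ge\Lambda\epsilon/4$, and then $|\xi_i|$ has conditional mean at least $\epsilon/4$.Given $i$ and $\xi_i$, the absolute value of each coordinate has mean at most $s\,\mathbb E[\,|Z_1|\mid|Z_1|>1\,]<1.53s$. Since $4\rho\ge3.19\,sd$, Markov's inequality gives $\|\xi\|_1\le4\rho$ with conditional probability at least $1/2$. Multiplying the three bounds proves (a).

(b) Let $q$ be the density of $\xi$. Choose a smooth, compactly supported $\chi\ge0$, positive near $0$, with $\chi\le q(\cdot\pm b)$ for all small $b$. For $\|b\|_{\mathcal K}=\epsilon$, let the adversary use $\sigma_t(y)=\pm b^\top y$ with one uniform sign for all rounds.

The player then faces the linear function with coefficient $z=\xi\pm b$. Let $x(z)$ be its expected average action. Its expected linear regret per round is
$$\frac12\sum_\pm\int q(z\pm b)\,\Delta(z\pm b,x(z))\,dz\ \ge\ \int\chi(z)\Big[\frac{h(z+b)+h(z-b)}2-h(z)\Big]dz .$$
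The right side equals $\frac12b^\top Mb+o(\|b\|^2)$, where $M$ is the integral of $\chi$ against the distributional Hessian of $h$. This Hessian is a positive semidefinite measure. Since $\mathcal K$ has at least two points, the positively homogeneous function $h$ is not affine on any neighborhood of $0$. Thus $M\succeq0$ and $M\ne0$. Take $b$ along a top eigenvector of $M$. $\square$

## 7 Conclusion

A single random translation of the linear parts reduces the cost of an action-dependent perturbation from first to second order in $\epsilon$, on every compact action set and for arbitrary sequences. On the ball we determined the resulting rate within a logarithmic factor in all four parameters. Our bounds hold in expectation, and high-probability versions remain open. For general sets, we do not know the optimal dependence of the $\sqrt T$ term on $d$ and $\rho$.

## A Appendix

### A.1 Proof of Lemma 1

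Let $s'=\sqrt{s^2+r^2}$. Independent Gaussians add, and $h$ is sublinear. Hence
$$\mathbb E\,\omega(v+sZ,r)=h_{s'}(v)-h_s(v)\le(s'-s)\,\mathbb Eh(Z)\le\frac{r^2w}{2s}=\frac{\lambda\Lambda r^2}2.$$
Since $\omega\ge0$, the claim follows from (2). $\square$

### A.2 Proof of Lemma 2

Let $x^*$ minimize $v^\top y$ over $\mathcal K$, and let $\phi(z)=\Delta(v+z,x^*)$. The function $\phi$ is convex and nonnegative. It differs from $h(v+\cdot)$ by an affine function, and $\mathbb E\phi(rZ)=\omega(v,r)$.

(a) Assume $z\ne0$. Conditioned on the event $z^\top Z>0$, which has probability $1/2$, the vector $\sqrt{\pi/2}\,\|z\|Z$ has mean $z$. Jensen's inequality and $\phi\ge0$ give $\omega(v,\sqrt{\pi/2}\,\|z\|)\ge\phi(z)/2$. Finally, $\sqrt{\pi/2}<3/2$.

(b) Let $\|z'\|+\tau\le r$. By convexity and (a),
$$\mathbb E\phi(z'+\tau Z)\le\mathbb E\phi(z'+2\tau Z)\le\tfrac12\phi(2z')+\tfrac12\omega(v,4\tau)\le2\,\omega(v,4r).\tag{7}$$

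For $\tau>0$, the function $(v,\tau)\mapsto h_\tau(v)$ is smooth, jointly homogeneous of degree one and convex in $\tau$. It satisfies the heat equation $\partial_\tau h_\tau=\tau\operatorname{tr}\nabla^2h_\tau$. Euler's identity therefore gives
$$P_\Phi=\tau\,\partial_\tau h_\tau=\tau^2\operatorname{tr}\nabla^2\Phi\le h_{2\tau}-h_\tau .$$
At $v+z'$ the right side equals $\mathbb E\phi(z'+2\tau Z)-\mathbb E\phi(z'+\tau Z)$, which is at most $2\,\omega(v,4r)$ by (7). Taking $z'=z$ proves the bound on $P_\Phi$.

Since $\nabla^2\Phi\succeq0$, its operator norm is at most $2\,\omega(v,4r)/\tau^2$ on the segment from $v+z$ to $v+z+\delta$. Taylor's theorem gives the bound on $D_\Phi$ with the factor $\|\delta\|^2/\tau^2$.

For the factor $4$, add the nonnegative quantity $D_\Phi(v+z-\delta,v+z)$. The sum is a second difference of $\Phi$, in which affine functions cancel. So it is at most
$$\mathbb E\phi(z+\delta+\tau Z)+\mathbb E\phi(z-\delta+\tau Z)\le4\,\omega(v,4r)$$
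by (7). $\square$

### A.3 Proof of Lemma 3

Condition on the current position $x$. Let $W$ be the next increment, $V$ its conditional covariance, and $Y=\sqrt{\|x\|^2+R^2}$. Then $\|W\|\le Y/15$. The generating function of the Legendre polynomials $\mathsf L_k$ (see [2]) gives
$$(Y^2+2x^\top W+\|W\|^2)^{-1/2}=\sum_{k\ge0}\mathsf L_k\Big(\frac{-x^\top W}{Y\|W\|}\Big)\frac{\|W\|^k}{Y^{k+1}},$$
and $|\mathsf L_k|\le1$ on $[-1,1]$.

The term $k=0$ is $1/Y$, and the term $k=1$ has mean zero. The term $k=2$ has mean
$$\frac{3x^\top Vx/Y^2-\operatorname{tr}V}{2Y^3}\le-\frac{\operatorname{tr}V}{14Y^3}.$$
The remaining terms sum to at most $\|W\|^2Y^{-3}\sum_{k\ge1}15^{-k}=\|W\|^2/(14Y^3)$, whose mean is $\operatorname{tr}V/(14Y^3)$. Hence $(\|M_j\|^2+R^2)^{-1/2}$ is a supermartingale. $\square$

### A.4 Proof of Lemma 4

Let $\Psi(v)=\Phi(v)+u^\top v$, so that $\nabla\Psi(\hat v_t)=u-x_t$ and $D_\Psi=D_\Phi$. The update rule says $g_t-\hat v_t=\frac{t+1}2(\hat v_{t+1}-\hat v_t)$. Therefore
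$$(x_t-u)^\top(g_t-\hat v_t)=\Big[\frac t2\Psi(\hat v_t)-\frac{t+1}2\Psi(\hat v_{t+1})\Big]+\frac12\Psi(\hat v_t)+\frac{t+1}2D_\Phi(\hat v_{t+1},\hat v_t).$$
The bracketed terms telescope. Since $-\Psi\le h-\Phi$, they yield the two boundary terms of the lemma.

Next, $\theta_t=\mathbb E_t[g_t-\hat v_t]+\hat v_t-b_t$ and $\Psi(\hat v_t)=P_\Phi(\hat v_t)-(x_t-u)^\top\hat v_t$. Apart from the stability term, round $t$ thus contributes
$$\tfrac12\Psi(\hat v_t)+(x_t-u)^\top(\hat v_t-b_t)=\tfrac12P_\Phi(\hat v_t)+\tfrac12(x_t-u)^\top(\hat v_t-2b_t).$$
Since $u\in\mathcal K$, the last inner product is at most $\Delta(\hat v_t-2b_t,x_t)$. Summing over $t$ and taking expectations completes the proof. $\square$
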